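# Exactly Equivariant Strong Lottery Tickets for All Permutation Groups from Six Shared Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Strong Lottery Ticket Hypothesis (SLTH) says that a large random network can be pruned to approximate any smaller one. Ferbach et al. (2023) proved a version with exactly equivariant tickets. Their random network is built from the target's group and feature spaces, and is pruned one shared coefficient at a time. We determine how much of this structure is needed.

We construct one random ReLU network, independent of any group, that shares weights only in its first four and last two layers. For every target of width $n$ and depth $l$, it contains a subnetwork that is $\epsilon$-close to the target and has *every* permutation symmetry of the target *exactly*. Its size is polynomial in $n$, $l$ and $\log(1/\epsilon)$, and the target's layers need not be equivariant.

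None of the six layers can be made dense. Without sharing in the first two and last two layers, no size suffices. Without sharing in the third or fourth, no polynomial in $n$, $l$ and $\log(1/\epsilon)$ suffices. Finally, our masks break the symmetry that the ticket keeps, and this is unavoidable: with equivariant masks, a single group can already force $2^{\Omega(n)}$ neurons.

## 1 Introduction

Pruning a random network can replace training. Malach et al. (2020) proved this for dense networks, and Pensia et al. (2020) reduced the overparametrization to a logarithmic factor. These results preserve the values of the target up to $\epsilon$. Many applications also require its symmetries, and require them exactly.

Ferbach et al. (2023) obtain exact symmetry by imposing it throughout. The target is equivariant layer by layer, the random *host* has the same group and feature spaces, and the mask acts on coefficients in an equivariant basis. Each group and each choice of hidden representations therefore calls for a new host. Can one host serve all symmetries, and how much weight sharing must it have?

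**Present Work.** We answer both questions for permutation symmetries. Each layer of our host is either *dense*, with independent weights, or *shared*, with one weight per pair of channels. Masks may delete individual edges. Table 1 gives the resulting classification.

| Host of depth $L$ | Size needed to keep all symmetries exactly |
|---|---|
| One of layers $1,2,L-1,L$ is dense | no size suffices (Thm. 2a) |
| These four are shared, but layer 3 or 4 is dense | $\mathrm{poly}(n,l,1/\epsilon)$ suffices (Thm. 1b); $\mathrm{poly}(n,l,\log\frac1\epsilon)$ does not (Thm. 2b, 2c) |
| Layers $1,2,3,4,L-1,L$ are shared | $\mathrm{poly}(n,l,\log\frac1\epsilon)$ suffices (Thm. 1a) |

*Table 1: The cost of exact symmetry. The remaining layers may be dense or shared.*

For layerwise equivariant targets, one fully shared host of depth $2l$ with logarithmic overparametrization serves all groups and hidden representations (Corollary 1). With equivariant masks, the same guarantee needs exponential size, even when the group is known (Theorem 3).

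## 2 Background and Related Work

**Notation and Convention.** We write $\|\cdot\|$ for the $\ell_\infty$ norm, $\|x\|_+=\max(1,\|x\|)$ and $\sigma(y)=y^+=\max(y,0)$. Logarithms are in base 2. Throughout, $n\ge2$ and $0<\epsilon,\delta\le\frac12$.

A network of depth $d$ consists of $d$ affine layers separated by ReLUs. "Layer $t$" also denotes the neurons fed by the $t$-th affine map.

The target class $\mathcal F(n,l)$ consists of the bias-free networks of depth $l$ whose $n\times n$ weight matrices have operator norm at most 1. We pad narrower networks with zeros, and shallower networks of depth at least 2 with identity layers. A scalar target uses the first output.

**Equivariance.** The symmetry group of $f:\mathbb R^n\to\mathbb R^n$ is
$$\mathrm{Sym}(f)=\{(\pi,\pi')\in\mathcal S_n\times\mathcal S_n:\ f(\pi x)=\pi' f(x)\ \text{ for all }x\in\mathbb R^n\}.$$
A network is *layerwise $G$-equivariant* if $G$ permutes the inputs and the neurons of each layer in a way that preserves all weights and biases. This covers circular CNNs, group convolutions and tensor networks on graphs. It is stronger than equivariance of the function. For example, a tournament computing $\max_i x_i$ is an $\mathcal S_n$-invariant function whose layers are not $\mathcal S_n$-equivariant.

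**Related Work on Strong Lottery Tickets.** Pensia et al. (2020) introduced the use of Lueker's (1998) subset-sum theorem. Burkholz (2022) saved depth by keeping several copies of each neuron. Our Lemma 1 uses both ideas. Natale et al. (2024) added sparsity guarantees to the theorem of Ferbach et al., keeping its equivariant hosts and masks.

**Related Work on Symmetry.** Frames and canonicalization make an asymmetric network equivariant through a procedure designed for a given group (Puny et al., 2022; Dym et al., 2024). Goel et al. (2026) serve many subgroups with one permutation-equivariant model by adding a symmetry-breaking input. Pacini et al. (2025) show how hidden representations limit separation power. Ông and Bökman (2026) show that many equivariant parametrizations can be needed to cover all equivariant attention layers. In these works the weights are chosen or trained, whereas ours are random and can only be deleted.

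Our proofs also borrow several standard devices:

- shifted grids (Kolmogorov, 1957) and folding (Telgarsky, 2016);
- rounding after a shift (Saks and Zhou, 1999);
- groups acting by swaps in pairs (Cai et al., 1992; Rossman, 2019);
- the medium-size bottleneck of resolution lower bounds (Ben-Sasson and Wigderson, 2001).

Theorem 2c is related to the non-injectivity of piecewise linear pooling (Amir et al., 2023; Reshef and Dym, 2025). We need a quantitative statement for features that are only locally invariant.

## 3 SLT for All Groups at Once

**Challenges in Adapting Proof Techniques.** The symmetry of a function may rest on exact cancellation, as in $\max(x_1,x_2)=\sigma(x_1-x_2)+x_2$. Random weights almost surely admit no such cancellation, so approximating the target weight by weight loses the symmetry. Averaging over the group would take $|G|$ identical copies of the network. We instead let the asymmetric part of the ticket act only through gates that are fully open or fully closed. Its numerical errors then never reach the output.

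**Overparametrized Network Shape.** The host has depth $L$. Each hidden layer has $w$ channels of $N$ neurons, so the width is $W=Nw$. The input and the output are each one channel of $n$ neurons.

- In a *dense* layer, every weight and bias is a separate parameter.
- In a *shared* layer, all edges from channel $q$ to channel $q'$ carry one weight $\theta_{q'q}$, and each channel has one bias.

All parameters are independent and uniform on $[-1,1]$. A *ticket* is obtained by setting any individual weights and biases to zero.

A random first-order $\mathcal S_{2N}$-equivariant network with biases contains the fully shared host. It suffices to use the two halves of the $2N$ positions in alternate layers, so that only off-diagonal coefficients appear.

**Definition.** A realization of the host is *$\epsilon$-faithful* if every $f\in\mathcal F(n,l)$ has a ticket $h$ with
$$\max_{\|x\|\le1}\|h(x)-f(x)\|\le\epsilon\qquad\text{and}\qquad\mathrm{Sym}(f)\subseteq\mathrm{Sym}(h).$$

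### 3.1 Theoretical Results

We first show that pruning can preserve any symmetry visible in the weights. Fix $d+1$ consecutive layers of the host. The first is the *copying layer*. The others are matched, in order, with the layers of a network $P$ of depth $d$. For positive integers $p,m,R$, call $P$ *admissible* if:

1. its weights and biases lie in $[-R,R]$;
2. its inputs, and the neurons of each layer, are divided into at most $p$ *cells* of size at most $m\le N$;
3. the cells entering and leaving any layer matched with a dense layer are singletons, and so are the input cells if the copying layer is dense.

The input cells and their locations in the host are fixed in advance, each cell lying within one channel.

> **Lemma 1.** Let $0<\eta\le\frac12$. With $O(pRd\log\frac{pmRd}{\eta\delta})$ channels per layer, the following holds with probability at least $1-\delta$. For every admissible $P$, some pruning computes a function $\tilde P$, as preactivations in one prescribed channel per output cell, with
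> $$\|\tilde P(x)-P(x)\|\le\eta\|x\|_+\quad\text{for all }x.$$
> If $P$ is layerwise $G$-equivariant and its cells are $G$-stable, then $\tilde P$ is exactly $G$-equivariant.

*Proof sketch.* We give equal weights of $P$ the same subset-sum solution, so they remain equal after approximation. The full proof is in §A.

The main theorem also preserves symmetries that are not visible in the weights.

> **Theorem 1.** There is an absolute constant $C$ with the following property. Let $N\ge n^2$ and $L\ge C(l+\log\frac n\epsilon)$. The host is $\epsilon$-faithful with probability at least $1-\delta$ in each of these cases:
>
> (a) layers $1,2,3,4,L-1,L$ are shared and $w\ge(nL\log\frac1\delta)^C$;
>
> (b) layers $1,2,L-1,L$ are shared and $w\ge(nL\epsilon^{-1}\log\frac1\delta)^C$.

*Proof sketch.* We round the input on several shifted grids. One branch of the ticket computes exactly $\mathcal S_n$-invariant weights $\Psi_s(x)$. These sum to about 1, and $\Psi_s$ vanishes wherever rounding on grid $s$ is ambiguous.

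A second branch evaluates $f$ digitally at each rounded input and produces bits $b_{s,t,j}(x)$. Being discrete, these bits can be computed without error, so they inherit every symmetry of $f$. The last two layers form
$$h_j(x)=\sum_{s,t}c_{s,t}\,\Psi_s(x)\,b_{s,t,j}(x)$$
exactly. The full proof is in §B.

### 3.2 Lower Bounds on Weight Sharing

The next theorem holds at every depth $L$.

> **Theorem 2.** Let $N\ge n^2$, $l\ge2$ and $\epsilon<\frac14$.
>
> (a) If one of the layers $1,2,L-1,L$ is dense, then almost surely the host is not $\epsilon$-faithful.
>
> Now suppose that the host is $\epsilon$-faithful with probability at least $\frac12$.
>
> (b) If layer 3 is dense, then $W\ge1/(16\epsilon)$.
>
> (c) If layer 4 is dense and $l\ge\lceil\log n\rceil+2$, then for every integer $k\ge1$,
> $$W\ge\min\Big\{(n/2^k)^{k+1},\ \frac{\epsilon^{-1/(2^k+3)}}{4n^3}\Big\}.$$

*Proof idea.* The Jacobian of a ticket is a polynomial in algebraically independent parameters. A symmetry must therefore hold separately along each edge of a dense layer. The layers before that edge must already have produced a locally symmetric feature, and too few layers cannot produce enough such features. The full proof is in §C.

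For $\epsilon=2^{-n}$ and $k=\lfloor\frac12\log n\rfloor$, part (c) gives $W\ge n^{\Omega(\log n)}$ with $l=O(\log n)$. Hence Theorem 1a fails if any one of its six layers is made dense. The target in (c) is a multiple of $\max_i\sigma(x_i)$.

The proof of (a) also shows that, in a fully dense host, a symmetry of a ticket can move only inputs that the ticket ignores. Ferbach et al. remark that exact equivariance does not follow directly from the dense SLTH. We see that no other pruning of a dense host can supply it.

## 4 SLT for Layerwise Equivariant Targets

### 4.1 One Host for All Groups and Feature Spaces

For layerwise equivariant targets we recover the depth and the logarithmic overhead of Ferbach et al., using a host that depends on neither the group nor the feature spaces.

> **Corollary 1.** Let all layers be shared, with $L=2l$, $N=n$ and $w\ge C\log\frac{nl}{\epsilon\delta}$. With probability at least $1-\delta$, for every group $G$, every layerwise $G$-equivariant $f\in\mathcal F(n,l)$ has an exactly $G$-equivariant ticket within $\epsilon$ of $f$ on the unit ball.

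*Proof.* Apply Lemma 1 to each layer of $f$, with $d=p=R=1$, $m=n$, accuracy $\epsilon/(2l)$ and failure probability $\delta/l$. The layers of $f$ are 1-Lipschitz, and its activations have norm at most 1 on the unit ball. By induction, each layer adds at most $\epsilon/l$ to the error. The ticket is a composition of equivariant maps. ∎

### 4.2 A Group for Which Masks Must Break Symmetry

A *$G$-architecture* is a sequence of layers of neurons with a permutation action of $G$ on each, ending in one fixed output. Pruning coefficients in an equivariant basis yields a layerwise equivariant network on the host's own $G$-architecture. The next bound covers all such masks. It also covers training with equivariant weights.

> **Theorem 3.** For every positive multiple $n$ of 100, there is a group $G$ permuting the $n$ inputs with the following property. For every $G$-architecture with fewer than $2^{n/100}$ neurons, some layerwise equivariant, $G$-invariant scalar target $f\in\mathcal F(n,\lceil\log n\rceil)$ is at distance at least $n^{-2}$ on the unit ball from every layerwise equivariant network on that architecture.

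The proof is in §D. On these targets, Corollary 1 gives exactly invariant tickets with error below $n^{-2}$ from $O(n\log^2n)$ neurons. Deleting individual edges is thus compatible with exact equivariance, and it can make the host exponentially smaller.

## 5 Discussion

Exact equivariance by pruning does not require knowledge of the group, equivariant target layers, or an equivariant mask. It does require weight sharing at both ends of the host, and Theorems 1 and 2 identify the layers.

The results have limits. Theorem 1 uses biases in the host and has depth $O(l+\log\frac n\epsilon)$ rather than $2l$. We have not optimized its polynomial. Our masks use one bit per edge, so they are less compact than masks on basis coefficients. Theorems 2b and 2c concern the host of §3, and all symmetries considered are permutations. We leave open whether depth $O(l)$ suffices in Theorem 1a.

## A Subset Sums and the Proof of Lemma 1

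We use the following form of the subset-sum theorem (Lueker, 1998; Pensia et al., 2020).

**Fact A.** Let $U,V$ be independent and uniform on $[-1,1]$. Let $X_1,\dots,X_k$ be i.i.d. copies of $U$, or i.i.d. copies of $UV^+$. There is an absolute constant $C_0$ such that, if $\eta_0\le\frac14$ and $k\ge C_0\log(1/\eta_0)$, then with probability at least $1-\eta_0$ every point of $[-1,1]$ is within $\eta_0$ of a subset sum.

By splitting the variables into $R$ groups, $R\lceil C_0\log(1/\eta_0)\rceil$ variables cover $[-R,R]$ with error and failure probability at most $R\eta_0$.

**Copies.** Replace the input of $P$ by $(\sigma(x),\sigma(-x),1)$. Replace its biases by weights from a constant neuron, carried through the hidden layers as its own cell. The network is now bias-free, with nonnegative inputs and at most $3p$ cells per layer.

Give each cell a *bank* of $k$ channels. Each of these channels will hold a copy of the cell in its first positions. For an output cell, one channel suffices. In a dense layer, $\theta_{q'q}$ denotes the weight between the first neurons of the two channels.

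In the copying layer, consider a channel $q$ assigned to a cell of $\sigma(x)$, and let $\theta$ be its weight from the corresponding input cell. If $\theta>0$, keep a perfect matching from that cell. Otherwise keep nothing. The channel then holds $c_q\sigma(x)$ with $c_q=\theta^+$.

Treat $\sigma(-x)$ in the same way with the sign reversed, and produce the constant from a bias. Within a bank, the $c_q$ are i.i.d. copies of $V^+$. In later layers set $c_q=1$.

**Masks.** Apply Fact A to $(\theta_{q'q}c_q)_{q\in Q}$ for every used channel $q'$ after the copying layer and every bank $Q$ in the preceding layer. There are at most $9p^2kd$ such pairs. With probability at least $1-9p^2kdR\eta_0$, every pair and every $\omega\in[-R,R]$ admit a set $Q(q',\omega)\subseteq Q$ with
$$\Big|\sum_{q\in Q(q',\omega)}\theta_{q'q}c_q-\omega\Big|\le R\eta_0.$$
This event does not depend on $P$. Fix one such set for each $(Q,q',\omega)$.

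Let $\omega_{uv}$ be the weight from $v$ to $u$ in $P$. Keep the edge from the copy of $v$ in channel $q\in Q$ to the copy of $u$ in channel $q'$ exactly when $q\in Q(q',\omega_{uv})$. Delete everything else.

**Equivariance.** Let $G$ act on each copy of a cell as it acts on the cell. The mask is invariant because $\omega_{gu,gv}=\omega_{uv}$. In a shared layer, the weight of an edge depends only on its channels. In a dense layer, $G$ fixes all the neurons used. So the pruned network is layerwise equivariant.

**Error.** Put $\Lambda=3pmkR$. The activations of $P$ in layer $t$ are at most $\Lambda^t\|x\|_+$. Let $e_t$ be the largest error of a copy in that layer. Then $e_0=0$ and
$$e_t\le3pm\big(ke_{t-1}+R\eta_0\Lambda^{t-1}\|x\|_+\big)\le\Lambda e_{t-1}+\eta_0\Lambda^t\|x\|_+.$$
Hence $e_d\le d\Lambda^d\eta_0\|x\|_+$. Taking $\eta_0=\eta\delta/(d\Lambda^{d+2})$ gives the required error and probability. The condition $k\ge R\lceil C_0\log(1/\eta_0)\rceil$ is met by some $k=O(Rd\log\frac{pmRd}{\eta\delta})$. ∎

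## B Proof of the SLT for All Groups (Theorem 1)

Call a network *small* if its depth is $O(l+\log\frac n\epsilon)$ and its width, weights and biases are bounded by a polynomial in $n$ and $L$. Sums, minima, absolute values and clipping take constant depth. Multiplication by $2^j$ takes $j$ doubling layers. Using $y=\sigma(y)-\sigma(-y)$, we pad small networks to depth $L-3$. Lemma 1 then places them in host layers $1,\dots,L-2$.

Sections B.1 to B.4 prove part (a).

### B.1 Shifted grids

Choose $\Delta=4\cdot2^{-K}\in(\epsilon/8,\epsilon/4]$ and a power of two $S\in(n^2,2n^2]$. Put
$$\gamma=\frac\Delta S,\qquad\rho=\frac\gamma{8S},\qquad\eta=\frac\Delta{2S(K+4)}.$$
For $0\le s<S$, let $d_s(y)$ be the distance from $y$ to the grid $s\gamma+\Delta\mathbb Z$. Every real $y$ has $d_s(y)<\gamma/2$ for at most one $s$.

Call $x$ *$s$-safe* if $\|x\|\le2$ and $d_s(x_i)\ge\gamma/8$ for all $i$. For such $x$, let $[x]_s$ be obtained by moving each coordinate to the midpoint of its grid interval. Safety is permutation invariant, $[\pi x]_s=\pi[x]_s$, and $\|[x]_s-x\|\le\Delta/2$.

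For $y\in[-2,2]$, define
$$\xi_0=y+4-s\gamma,\qquad\xi_{t+1}=|\xi_t-4\cdot2^{-t}|\quad(0\le t\le K).$$
By induction, $\xi_t\in[0,8\cdot2^{-t}]$ and $\xi_t$ has distance $d_s(y)$ from $\Delta\mathbb Z$. So $d_s(y)=\min(\xi_{K+1},\Delta-\xi_{K+1})$ is computed by a small network.

If $d_s(y)\ge\gamma/8$, each $\xi_t-4\cdot2^{-t}$ has absolute value at least $\gamma/8$. Let $\varepsilon_t$ be its sign. Unfolding the recursion and replacing $\xi_{K+1}$ by $\Delta/2$ gives
$$[y]_s=s\gamma-4+\sum_{t=0}^{K+1}\varepsilon_0\cdots\varepsilon_{t-1}\,4\cdot2^{-t}.\tag{1}$$

### B.2 An exactly invariant partition of unity

We first compute a short invariant list that approximately contains every coordinate of $x$. For $0\le a\le n$, define
$$R_i=\frac1\rho\sum_j\big[\sigma(x_i-x_j)-\sigma(x_i-x_j-\rho)\big],\qquad u_i=\frac{\sigma(x_i+2)}4,$$
$$T_a=\sum_i\big[\sigma(R_i-a+u_i)-\sigma(R_i-a)\big],\qquad E=\sum_i\big[\sigma(x_i-1)+\sigma(-x_i-1)\big].$$
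For $0\le a<b\le n$, let $y_{ab}$ be $4(T_a-T_b)/(b-a)-2$, clipped to $[-2,2]$. There are fewer than $S$ of these numbers.

**Claim.** If $\|x\|\le2$, every $x_i$ is within $\gamma/8$ of some $y_{ab}$.

*Proof.* By invariance, assume $x_1\le\dots\le x_n$. Call $a$ a *cut* if $a\in\{0,n\}$ or $x_{a+1}-x_a\ge\rho$. At a cut, $R_i\ge a$ for $i>a$, and $R_i\le a-1$ for $i\le a$. Since $u_i\in[0,1]$, this gives $T_a=\sum_{i>a}u_i$.

For consecutive cuts $a<b$, the number $y_{ab}$ is therefore the mean of $x_{a+1},\dots,x_b$. These coordinates span an interval of length at most $n\rho\le\gamma/8$. ∎

Now set
$$v_s=1-3E-\sum_{a<b}\sigma\Big(4-\frac{8d_s(y_{ab})}\gamma\Big),\qquad z_s=\min\Big(v_s,\ 1-\sum_{s'<s}\sigma(v_{s'})\Big).$$
We have $z_s\le v_s\le1$, and the following two properties hold.

- **(P1)** If $\|x\|\le1$, then $\sum_s\sigma(z_s)=1$. Indeed $E=0$, and some grid is at distance at least $\gamma/2$ from every $y_{ab}$. That grid has $v_s=1$. The sum telescopes to $\min(1,\sum_s\sigma(v_s))=1$.
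- **(P2)** If $x$ is not $s$-safe, then $z_s\le-\frac12\|x\|_+$. For $\|x\|>2$, we have $v_s\le4-3\|x\|\le-\|x\|$. Otherwise the Claim gives some $d_s(y_{ab})\le\gamma/4$, so $v_s\le-1$.

The vector $(z_s)$ is computed by a small layerwise $\mathcal S_n$-equivariant network. Its first layer holds the ReLUs appearing in $\rho R_i$, $u_i$ and $E$, in cells of size $n^2$ or $n$. Its second layer holds $E$, together with $\sigma(\rho(R_i-a+u_i))$ and $\sigma(\rho(R_i-a))$ in cells of size $n$. Its third layer sums over $i$. All neurons from the third layer on are fixed by $\mathcal S_n$ and form singleton cells.

Because host layers 1 to 4 are shared, this network is admissible. Apply Lemma 1 with failure probability $\delta/4$, followed by the ReLU. We obtain neurons $\Psi_s$ in layer $L-2$, independent of $f$, such that:

- $\Psi_s$ is exactly $\mathcal S_n$-invariant;
- $|\Psi_s-\sigma(z_s)|\le\eta$ on the unit ball;
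- $\Psi_s(x)=0$ unless $x$ is $s$-safe, by (P2);
- $0\le\Psi_s\le2$ everywhere.

### B.3 Exactly equivariant bits

Fix $f\in\mathcal F(n,l)$. Consider the values $f_j([x]_s)+4$, over all $j$, all $s$ and all $s$-safe $x$. They form a set $\mathcal V\subset[1,7]$ of size at most $nS(8/\Delta)^n$.

Choose $B=O(nK)$ with $2^B>|\mathcal V|$, and divide $[0,\Delta)$ into $2^B$ equal half-open intervals. One of them misses $\mathcal V$ modulo $\Delta$. Its midpoint $\tau$ satisfies
$$\operatorname{dist}(\mathcal V,\ \tau+\Delta\mathbb Z)\ge\Delta2^{-B-1}.\tag{2}$$

For $s$-safe $x$, let $b_{s,t,j}(x)$, for $0\le t\le K$, be the binary digits of
$$\Big\lfloor\frac{f_j([x]_s)+4-\tau}\Delta\Big\rfloor\in[0,2^{K+1}),$$
and let $b_{s,K+1,j}(x)=1$. For other $x$, set all these bits to zero. For every $(\pi,\pi')\in\mathrm{Sym}(f)$, the vectors $b_{s,t}=(b_{s,t,j})_j$ satisfy
$$b_{s,t}(\pi x)=\pi'b_{s,t}(x)\quad\text{for all }x\in\mathbb R^n.\tag{3}$$

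Put $\omega_t=2^t\Delta$ for $t\le K$ and $\omega_{K+1}=-4$. For $s$-safe $x$, the number $F_{s,j}=\sum_t\omega_tb_{s,t,j}$ satisfies
$$|F_{s,j}|\le4,\qquad|F_{s,j}-f_j(x)|\le\tfrac52\Delta.\tag{4}$$

We show that a small network computes the bits $b_{s,t,j}$ on $s$-safe inputs.

**Fact B** (Chandra et al., 1984). Parity, comparison, multiplication of two integers and addition of polynomially many integers have circuits of constant depth and polynomial size, made of negations and unweighted threshold gates.

First obtain all signs $\varepsilon_t$ in parallel, by multiplying $\xi_t-4\cdot2^{-t}$ by $8/\gamma$ and clipping to $[-1,1]$. By (1) and Fact B, a constant-depth circuit converts them to the binary expansion of $[x]_s$.

Next evaluate $f$ in fixed-point arithmetic, truncating weights and activations toward zero at $B'$ fractional bits. Activations stay bounded by 3, so each layer adds error at most $(3n+1)2^{-B'}$. Some $B'=O(nK+\log l)$ makes the total error smaller than the margin in (2). The computed integer part is then exactly the one above.

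By Fact B, this circuit has depth $O(l)$ and polynomial size. On Boolean inputs, a threshold gate with input sum $y$ and integer threshold $a$ equals $\sigma(y-a+1)-\sigma(y-a)$. So the circuit is a small network.

Let this network output $k_1$ copies of each number $5-6b_{s,t,j}$, with $k_1$ chosen below. Apply Lemma 1 with singleton cells and failure probability $\delta/4$, on channels not used in B.2. Its good event is independent of $f$.

After the ReLU, layer $L-2$ contains nonnegative *control* neurons, each in its own channel. On $s$-safe inputs, every control for $(s,t,j)$ is exactly 0 when $b_{s,t,j}=1$, and at least 4 when $b_{s,t,j}=0$.

### B.4 The last two layers

For each $(s,t)$, reserve $k_2=O(\log\frac{SK}{\eta\delta})$ channels in layer $L-1$. In such a channel $q$, neuron $j\le n$ keeps two edges:

- the edge from $\Psi_s$, whose weight $\alpha_q$ does not depend on $j$ because the layer is shared;
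- an edge of weight at most $-\frac12$ from one of the controls for $(s,t,j)$.

The second edge fails to exist with probability $(3/4)^{k_1}$. Some $k_1=O(\log\frac{nSKk_2}\delta)$ makes all these edges exist with probability at least $1-\delta/4$.

For **every** $x\in\mathbb R^n$, this neuron outputs exactly $\alpha_q^+\Psi_s(x)b_{s,t,j}(x)$. If $\Psi_s(x)=0$, its preactivation is nonpositive. Otherwise $x$ is $s$-safe, and the control contributes either 0 or at most $-2$, according to the bit.

Let $\theta_q$ be the weight from channel $q$ in the shared layer $L$. Apply Fact A to the products $\theta_q\alpha_q^+$. With probability at least $1-\delta/4$, each $(s,t)$ has a set of channels whose products sum to some $c_{s,t}$ with $|c_{s,t}-\omega_t|\le\eta$. From these channels keep the edges $j\to j$, and delete everything else. Then
$$h(x)=\sum_{s,t}c_{s,t}\,\Psi_s(x)\,b_{s,t}(x).$$

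By (3) and the invariance of $\Psi_s$, we have $\mathrm{Sym}(f)\subseteq\mathrm{Sym}(h)$. On the unit ball, (P1), (P2) and (4) give
$$|h_j(x)-f_j(x)|\le\tfrac52\Delta+4S\eta+2S(K+2)\eta=\tfrac72\Delta\le\epsilon.$$
The number of channels used is polynomial in $n$, $L$ and $\log\frac1\delta$. This proves (a).

### B.5 Two shared layers at the input

Only B.2 used sharing in layers 3 and 4. Replace the list $(y_{ab})$ by the $n$ coordinates of $x$, clipped to $[-2,2]$. Properties (P1) and (P2) still hold.

Now $v_s=1-\sum_i\varphi_s(x_i)$, where $\varphi_s$ is piecewise linear, with slopes $O(1/\gamma)$ and $O(1/\Delta)$ breakpoints, all in $[-2,2]$. Hence $(z_s)=P'(\Phi(x))$, where $\Phi$ consists of $\mathrm{poly}(n/\epsilon)$ features
$$\sum_i\sigma(\alpha x_i+\beta),\qquad(\alpha,\beta)\in[-1,1]^2,$$
and $P'$ has constant depth. The width, coefficients and Lipschitz constant of $P'$ are $\mathrm{poly}(n/\epsilon)$.

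For each feature, choose a channel of layer 1 whose weight and bias are within $\eta_1$ of $(\alpha,\beta)$. Keep a matching from the input, along with the biases of the matched neurons. Then sum those neurons into one neuron of layer 2 through a weight in $[1-\eta_1,1]$.

With $\mathrm{poly}(\frac n{\epsilon\eta_1})\log\frac1\delta$ channels, disjoint choices exist with probability at least $1-\delta/8$. The resulting vector $\tilde\Phi$ is exactly invariant, and
$$\|\tilde\Phi-\Phi\|\le4n\eta_1\|x\|_+,\qquad\|\tilde\Phi\|\le2n\|x\|_+.$$
Some $\eta_1=1/\mathrm{poly}(n/\epsilon)$ gives $\|P'(\tilde\Phi)-P'(\Phi)\|\le\frac\eta2\|x\|_+$.

Condition on the first two layers. Apply Lemma 1 to $P'$, padded to fit layers $3,\dots,L-2$, with singleton cells, accuracy $\eta/(4n)$ and failure probability $\delta/8$. The resulting $\Psi_s$ are functions of $\tilde\Phi$, so they are exactly invariant. Their preactivations are within $\eta\|x\|_+$ of $z_s$, so they have the other three properties in B.2. The rest of the proof is unchanged. ∎

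## C Proof of the Lower Bounds (Theorem 2)

### C.1 Symmetry across a dense layer

Outside a finite union of hyperplanes, the set of active neurons of a ticket is locally constant. Call $x$ *regular* if all its permutations lie outside this union. Almost every $x$ is regular.

Suppose layer $t$ is dense. At a regular point, the Jacobian of a ticket is
$$J(x)=\sum_{(u,v)}\theta_{uv}\,\boldsymbol\ell_u(x)\,\mathbf r_v(x)^\top.$$
The sum is over the kept edges $v\to u$ of layer $t$. Here $\mathbf r_v$ is the gradient of the activation of $v$. The vector $\boldsymbol\ell_u$ is the derivative of the output with respect to the preactivation of $u$, with the active set held fixed.

> **Lemma 2.** Almost surely, the following holds for every ticket $h$, every $(\pi,\pi')\in\mathrm{Sym}(h)$ and every regular $x$. Each nonzero term of $J(x)$ admits $\kappa>0$ with
> $$\mathbf r_v(\pi x)=\kappa\,\pi\mathbf r_v(x),\qquad\boldsymbol\ell_u(\pi x)=\kappa^{-1}\pi'\boldsymbol\ell_u(x).$$

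*Proof.* Almost surely, no nonzero integer polynomial vanishes at the host's parameters. The entries of $\mathbf r_v$ and $\boldsymbol\ell_u$ are sums over active paths. They are therefore polynomials with nonnegative integer coefficients, in the parameters before and after layer $t$ respectively.

Differentiating the symmetry gives $J(\pi x)=\pi'J(x)\pi^\top$. This must hold as an identity of polynomials. Each $\theta_{uv}$ labels a single edge, so comparing its coefficients gives
$$\boldsymbol\ell_u(\pi x)\,\mathbf r_v(\pi x)^\top=\pi'\boldsymbol\ell_u(x)\,(\pi\mathbf r_v(x))^\top.\tag{5}$$

Substitute 1 for every parameter after layer $t$, and sum the rows. We obtain $c'\mathbf r_v(\pi x)=c\,\pi\mathbf r_v(x)$ with $c,c'\ge0$. Since $\boldsymbol\ell_u(x)\ne0$, we have $c>0$. Since $\mathbf r_v(x)\neq0$, we then have $c'>0$. This is the first identity, and (5) gives the second. ∎

### C.2 Parts (a) and (b)

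Let $\pi$ swap the first two coordinates. The scalar target $f_1=|x_1-x_2|/4$ belongs to $\mathcal F(n,l)$ and is $\pi$-invariant.

**Layer 1 or 2 is dense.** Each $\mathbf r_v(x)$ is either zero or one fixed vector, namely a basis vector or a row of the pruned first layer. For a nonzero term, Lemma 2 makes this vector an eigenvector of $\pi$ with positive eigenvalue, so $\pi$ fixes it.

Thus every $\pi$-invariant ticket has $J(x)(e_1-e_2)=0$ almost everywhere. It follows that $h(e_1-e_2)=h(0)$. The target takes the values $\frac12$ and 0 at these points, so the error is at least $\frac14$.

**Layer $L-1$ or $L$ is dense.** Now each $\boldsymbol\ell_u(x)$ is either zero or one fixed vector. Take the target $\sigma(x)$, which has the symmetry $(\pi,\pi)$. The same argument gives $\pi J=J$ almost everywhere, so $h_1-h_2$ is constant. Comparing the inputs $e_1$ and $e_2$ shows that the error is at least $\frac12$. This proves (a).

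**A box on which layer 1 is affine.** In (b) and (c), layer 1 is shared, by (a). Let
$$\varrho=\frac1{4W},\qquad\mathcal Q=\{x:\|x-\tfrac12\mathbf 1\|<\varrho\}.$$
A pruned preactivation in layer 1 is $\theta_q\sum_{i\in I}x_i$, with or without the bias $\beta_q$. Without the bias, its sign is constant on $\mathcal Q$. With the bias, its sign is constant if $I$ is empty or $\big|\theta_q|I|/2+\beta_q\big|>n\varrho$.

By a union bound over $q$ and $|I|$, this inequality fails somewhere with probability at most $n^2w\varrho\le\frac14$. We may therefore fix an $\epsilon$-faithful realization for which Lemma 2 holds and, for every ticket, all preactivations of layer 2 are affine on $\mathcal Q$.

**Layer 3 is dense.** On the permutation-invariant set $\mathcal Q$, each $\mathbf r_v$ is again zero or one fixed vector. So every $\pi$-invariant ticket is constant along $e_1-e_2$ within $\mathcal Q$. The target $|x_1-x_2|/4$ varies by $\varrho/2$ along this direction from the center. Hence $\epsilon\ge\varrho/4$, which proves (b).

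### C.3 Part (c)

Let $m=2^k$, and assume $W<(n/m)^{k+1}$. In particular $m<n$. Put $\eta=1/(4n^3W)$. We show that $\epsilon\ge\eta^{m+3}$.

**The target.** Start with the signals $\sigma(x_i)$. In each round, replace pairs $y,y'$ by
$$\sigma((y-y')/4)+\sigma(y'/4)=\max(y,y')/4,$$
and replace an unpaired $y$ by $\sigma(y/4)$. Output half of the last signal.

Each signal is a sum of at most two neurons, so the network lies in $\mathcal F(n,l)$. It computes $f_1=c\max_i\sigma(x_i)$ with $c\ge1/(8n^2)$. Let $h$ be an $\mathcal S_n$-invariant ticket within $\epsilon$ of this target. On $\mathcal Q$, write its preactivations in layer 2 as $\lambda_v(x)=\langle a_v,x\rangle+b_v$.

**Choosing coordinates.** Fix $k+1$ indices of largest $|a_{v,i}|$ for each $v$. A random $m$-element set contains them with probability at most $(m/n)^{k+1}$. So some $m$-element set $A$ contains them for no $v$. Define
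$$\mu_v=\max_{i\notin A}|a_{v,i}|,\qquad I_v=\{i\in A:|a_{v,i}|>\mu_v\}.$$
Then $|I_v|\le k$.

Identify $A$ with $\mathbb F_2^k$. Let $g\in\mathbb F_2^k$ act by translation on $A$ and fix the other coordinates. For $U\subseteq\{1,\dots,k\}$, let $\chi_U\in\mathbb R^n$ be the Walsh character on $A$, extended by zero. Let $t(U)=1+\sum_{j\in U}2^{j-1}$, which lies between 1 and $m$. Consider the random point
$$x=\frac12\mathbf 1+\frac\varrho2\chi_\emptyset+\frac\varrho4\Big(\sum_{i\notin A}\xi_ie_i+\sum_U\eta^{t(U)}\xi_U\chi_U\Big),$$
where the $\xi$'s are independent and uniform on $[-1,1]$.

Let $\mathcal B$ be the ball of radius $\varrho'=\frac\varrho4\eta^{m+1}$ around $x$. Then $\mathcal B\subset\mathcal Q$, and every point of $\mathcal B$ has its largest coordinate in $A$.

**Each neuron's sign ignores one generator.** Fix $v$ with $a_v\ne0$, and drop the index. Since $|I|\le k$, there is a $j$ such that, on $I$, the $j$-th bit is a function of the first $j-1$ bits. Otherwise the number of distinct prefixes would grow at each of the $k$ steps, giving $|I|\ge k+1$. Set
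$$\Lambda=\max\Big\{\mu,\ \max_{U\not\ni j}\eta^{t(U)}|\langle a,\chi_U\rangle|\Big\}.$$

Let $U\ni j$. On $I$, the character $\chi_U$ equals $\chi_{U\setminus\{j\}}$ times a $\pm1$-valued function of the first $j-1$ bits. This product is a combination, with coefficients in $[-1,1]$, of characters $\chi_{U'}$ with $j\notin U'$ and $t(U')<t(U)$. On $A\setminus I$, it differs from $\chi_U$ by at most 2, and there $|a_i|\le\mu$. Therefore
$$\eta^{t(U)}|\langle a,\chi_U\rangle|\le m\eta\Lambda+2m\eta\mu\le3m\eta\Lambda\le\Lambda.\tag{6}$$
By Walsh inversion, $\|a\|\le\eta^{-m}\Lambda$. In particular $\Lambda>0$.

We now have three estimates for each $g$:

- Flipping the $j$-th bit of $g$ changes $\lambda(gx)$ by at most $\frac\varrho4\cdot3m^2\eta\Lambda$, by (6).
- Replacing $x$ by any point of $\mathcal B$ changes $\lambda(gx)$ by at most $\frac\varrho4\cdot n\eta\Lambda$.
- One of the $\xi$'s has coefficient $\pm\frac\varrho4\Lambda$ in $\lambda(gx)$. So $|\lambda(gx)|\le\frac\varrho4\cdot4n^2\eta\Lambda$ has probability at most $4n^2\eta$.

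Since $4n^2\eta\cdot mW<1$, some $x$ avoids the last event for all $v$ and $g$. Fix this $x$. For every $v$ and every $x'\in\mathcal B$, the sign of $\lambda_v(gx')$ is then independent of one bit of $g$. This also holds trivially when $a_v=0$.

**A direction the ticket cannot see.** Let $y=\chi_{\{1,\dots,k\}}$, so that $gy=(-1)^{|g|}y$. Every preactivation in layer 3 has the form $z=c_0+\sum_vc_v\sigma(\lambda_v)$ on $\mathcal Q$. For regular $x'\in\mathcal B$,
$$\sum_g\langle\nabla z(gx'),gy\rangle=\sum_vc_v\langle a_v,y\rangle\sum_g(-1)^{|g|}\,\mathbf 1[\lambda_v(gx')>0]=0.$$

Suppose this neuron occurs in a nonzero term of $J(x')$, expanded at the dense layer 4. By Lemma 2, it is active at every $gx'$, and $\nabla z(gx')=\kappa_g\,g\nabla z(x')$ with $\kappa_g>0$. The displayed identity becomes
$$\Big(\sum_g\kappa_g\Big)\langle\nabla z(x'),y\rangle=0.$$
Hence $J(x')y=0$ almost everywhere on $\mathcal B$. By continuity, $h$ is constant on the segment $\{x+sy:|s|\le\varrho'\}$.

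On this segment the target has the form $c\max(\alpha+s,\beta-s)$, so it varies by at least $c\varrho'$. Thus
$$\epsilon\ge\frac{c\varrho'}2\ge\frac{\eta^{m+1}}{256n^2W}\ge\eta^{m+3}.$$
Rearranging gives $W\ge\epsilon^{-1/(m+3)}/(4n^3)$. ∎

## D Proof of the Lower Bound for Equivariant Masks (Theorem 3)

**The group.** Put $m=n/2$, $\tau=n/100$ and $D=m/2-1$. Choose $a_1,\dots,a_m\in\mathbb F_2^D$ so that every $4\tau$ of them are linearly independent. A greedy choice works, because the number of sums of fewer than $4\tau=0.08m$ vectors is at most $2^{0.41m}<2^D$.

Let $G=\mathbb F_2^D$ act on the inputs $\{1,\dots,m\}\times\mathbb F_2$ by $g(i,b)=(i,b+\langle a_i,g\rangle)$. Write $a(U)=\sum_{i\in U}a_i$.

**A parity that the architecture misses.** For a neuron $u$, let $V_u\subseteq\mathbb F_2^D$ be the annihilator of its stabilizer. This space is the same along the orbit of $u$, and its size equals the size of that orbit. Hence $|\bigcup_uV_u|<2^\tau$.

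Call a set $U$ *bad* if $\tau<|U|\le2\tau$ and $a(U)\in\bigcup_uV_u$. Distinct sets of size at most $2\tau$ have distinct sums, so there are fewer than $2^\tau$ bad sets.

A random set of size $m/2$ contains a given bad set with probability at most $2^{-\tau}$. So some set of size $m/2=D+1$ contains none. It has a nonempty subset $T$ with $a(T)=0$, and necessarily $|T|>4\tau$.

For $z\in\mathbb F_2^T$, let $x^z$ be the indicator vector of $\{(i,z_i):i\in T\}$. We claim that, for any equivariant weights, every preactivation and activation has Walsh degree at most $\tau$ as a function of $z$.

The inputs have degree at most 1. By induction, the preactivation of $u$ has degree at most $\tau$. It is invariant under the stabilizer of $u$, and $g$ multiplies the character indexed by $U$ by $(-1)^{\langle a(U),g\rangle}$. Its spectrum therefore lies in
$$\{U\subseteq T:\ |U|\le\tau,\ a(U)\in V_u\}.$$
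Since $T$ contains no bad set, this family is closed under symmetric difference, and so is a subspace. Functions with spectrum in a subspace are exactly those constant on the cosets of its annihilator. Applying $\sigma$ preserves this property, which proves the claim.

In particular, the output is orthogonal to $\chi_T(z)=(-1)^{\sum_{i\in T}z_i}$.

**The target.** Start with the signals $x_{(i,0)}-x_{(i,1)}$ for $i\in T$. In each round, replace pairs $y,y'$ by
$$\sum_{s,s'\in\{\pm1\}}ss'\,\sigma\Big(\frac{sy+s'y'}8\Big)=\frac{|y+y'|-|y-y'|}8,$$
and replace an unpaired $y$ by $\sigma(y/4)-\sigma(-y/4)$. Output a quarter of the last signal.

Each signal is a signed sum of at most four neurons, so this network lies in $\mathcal F(n,\lceil\log n\rceil)$. An element of $G$ multiplies each signal by a sign and permutes the neurons indexed by $(s,s')$ accordingly. The network is therefore layerwise equivariant. Its output is invariant because $a(T)=0$.

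On $x^z$, each round multiplies the paired signs and divides all magnitudes by 4. Thus $f_1(x^z)=c\,\chi_T(z)$, where
$$c=4^{-\lceil\log|T|\rceil-1}\ge\frac1{16|T|^2}\ge n^{-2}.$$
For every layerwise equivariant network $h$ on the architecture,
$$\max_z|f_1(x^z)-h(x^z)|\ \ge\ \mathbb E_z\big[(f_1(x^z)-h(x^z))\chi_T(z)\big]=c\ \ge\ n^{-2}.\qquad∎$$
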